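# Aligned Sensing Descriptions and a Tighter Converse for Multiple-Access Integrated Sensing and Communication

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two transmitters send messages over a state-dependent discrete memoryless multiple access channel (MAC), and each estimates a state parameter from its echo. We give inner and outer bounds on the capacity-distortion region that are at least as tight as those of Liu, Li, Liu, Ong, and Yener on every channel. Both are tighter by arbitrarily many bits on a family of channels with growing alphabets. The inner bound adds linear-code layers to their scheme, so that the receiver decodes only the sum of the two sensing descriptions. The outer bound charges the information needed for sensing to the message rates. The bounds meet for MACs formed by two arbitrary private channels and a finite-field sum channel with a uniform optimal input. This holds when each echo consists of an erased copy of the output and a measurement independent of the channel, and the measurements have no Wyner–Ziv rate loss. For the main numerical example of Liu et al., we determine the symmetric capacity-distortion function on an interval of distortions.

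**Index Terms**—Integrated sensing and communication, multiple access channels, capacity-distortion region, linear codes, outer bounds.

## I. Introduction

In integrated sensing and communication (ISAC), one waveform both delivers data and probes the environment. Kobayashi, Caire, and Kramer [2] modeled the echo as generalized feedback and found the tradeoff between rate and distortion for one transmitter. With two transmitters, each may observe something that the other wants to estimate. Exchanging these observations competes with data transmission.

For the MAC, Kobayashi, Hamad, Kramer, and Caire [3] obtained an inner bound from message cooperation and an outer bound from dependence balance [5]. Ahmadipour and Wigger [4] let the transmitters exchange descriptions of their echoes. Liu et al. [1] added private descriptions and cooperative retransmission of the common ones, obtaining a region that contains those of [3], [4]. They also added a rate-distortion constraint to the outer bound. To our knowledge, theirs are the best published capacity-distortion bounds for this model.

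Other studies address neighboring problems. Gohari and Kramer [6] strengthened dependence balance for communication without sensing. Li et al. [7] considered a MAC whose receiver estimates the state. Converses with broadcast-type auxiliary variables were given in [8], [9] for one transmitter and a separate sensing receiver.

### A. Contributions

In the scheme of [1], the receiver decodes both sensing descriptions, even if it needs neither. In the outer bound of [1], rates and distortions interact only through the input distribution, so the descriptions consume no rate. We address both points.

- Theorem 1 gives a general inner bound in which two descriptions can cost the receiver the larger of their rates instead of their sum.
- Theorem 2 gives a general outer bound in which descriptions compete with the individual rates and with the sum rate.
- Theorem 3 gives the exact region for linear MACs with erased echoes, under the conditions of Section III-C. Example 1 shows that both bounds of [1] can be arbitrarily far from it.
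- For [1, Example 4], we find the exact symmetric rate for all feasible $D_2\le0.14$. We also improve both bounds at $D_2=0.2$, a point singled out as open in [1].

The tools have earlier sources. Decoding a sum of linear codewords goes back to [10], [11], and its use to align interference appears in [12]. Structured codes were applied to MACs with noncausal states in [13] and to three-user MACs with feedback in [14]. We run parallel copies of a code as in [15]. The converse gives one terminal the output of another as in [16], and uses a summation argument like that of [17].

### B. Organization and Notation

Section II gives the model and recalls the bounds of [1]. Section III states the results, Section IV presents examples, and Section V concludes. Proofs are in the appendices.

We write $\bar k=3-k$ and $x^+=\max\{x,0\}$, and $h$ denotes binary entropy. All alphabets are finite and logarithms are binary.

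## II. System Model

Given the past and the current inputs, each channel use produces a state $S$, sensing parameters $S_{T_1},S_{T_2}$, an output $Y$, and echoes $Z_1,Z_2$ according to $P_{SS_{T_1}S_{T_2}}P_{YZ_1Z_2|X_1X_2S}$.

**Definition 1.** A code has independent uniform messages $W_k\in[1:2^{nR_k}]$, encoders $X_{k,i}=f_{k,i}(W_k,Z_k^{i-1})$, a decoder acting on $Y^n$, and estimators $\hat S_k^n(X_k^n,Z_k^n)$. A tuple $(R_1,R_2,D_1,D_2)$ is achievable if some sequence of codes has vanishing error probability and
$$\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb E\,d_k(S_{T_k,i},\hat S_{k,i})\le D_k,\qquad k=1,2,$$
where the $d_k$ are bounded. The closure of the set of achievable tuples is $\mathcal C$, and its section at $(D_1,D_2)$ is $\mathcal C(D_1,D_2)$.

Given $(X_k^n,Z_k^n)$, the message $W_k$ is independent of the states. Letting estimator $k$ use $W_k$ therefore does not change $\mathcal C$.

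**The inner bound of [1].** Let $\mathbf U=(U,U_1,U_2)$, $V_c=(V_{1,c},V_{2,c})$, and $\Omega=(\mathbf U,X_1,X_2,Y)$. For a pmf
$$P_U\Big[\prod_kP_{U_k|U}P_{X_k|UU_k}\Big]P_{SS_{T_1}S_{T_2}}P_{YZ_1Z_2|X_1X_2S}\prod_kP_{V_{k,c}V_{k,p}|\mathbf UX_kZ_k},\tag{1}$$
define
$$\begin{aligned}
v_1&=I(V_{1,c};Z_1|\Omega),\qquad v_2=I(V_{2,c};Z_2|\Omega V_{1,c}),\\
v_p&=I(V_{1,p};Z_1|\Omega V_c)+I(V_{2,p};Z_2|\Omega V_cV_{1,p}),\\
\Delta_k&=I(U_k;Z_{\bar k}|UU_{\bar k}X_{\bar k})-I(V_{k,c};X_kZ_k|\mathbf UX_{\bar k}Z_{\bar k}),\\
\Pi_k&=I(X_k;X_{\bar k}YV_cV_{\bar k,p}|\mathbf U)-I(V_{k,p};Z_k|\Omega V_cV_{\bar k,p}),\\
\Pi_0&=I(X_1X_2;YV_c|\mathbf U)-v_p.
\end{aligned}$$
The conditions on the nonnegative rates are, for $k=1,2$,
$$\begin{gathered}
\Delta_k,\Pi_k,\Pi_0\ge0,\qquad R_k\le\Delta_k+\min\{\Pi_k,\Pi_0\},\\
R_1+R_2\le\min\{\Delta_1+\Delta_2+\Pi_0,\ I(X_1X_2;Y)-v_1-v_2-v_p\}.
\end{gathered}\tag{2}$$
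The region $\mathcal I_0$ of [1, Theorem 1] requires (2) and estimators based on $(X_k,Z_k,U_{\bar k},V_{\bar k,c})$ with distortions at most $D_k$. We use this theorem in the following form, where $\Theta_k=(\mathbf U,V_c,X_k,Z_k)$.

**Lemma 1** ([1, Theorem 1 and Appendix A])**.** *Suppose that (1) and (2) hold, and let $\epsilon>0$. There is a code of length $n\ge1/\epsilon$, with rates at least $R_k-\epsilon$ and error probability at most $\epsilon$, with the following property. Transmitter $k$ can extend $(X_k^n,Z_k^n)$ to a sequence $\Theta_k^n$ so that the time-averaged pmf of $(\Theta_1,\Theta_2,Y,S_{T_1},S_{T_2})$ is within $\epsilon$, in total variation, of that given by (1).*

The last property comes from the construction in [1]. Each block uses a fresh codebook, and both transmitters learn the codewords of $\mathbf U$ and $V_c$. By the Markov lemma [18], the sequences of a block are jointly typical with probability tending to one. The closing blocks occupy a vanishing fraction of the time.

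**The outer bound of [1].** The region $\mathcal O_0$ of [1, Theorem 3] requires, for some $P_{QT}P_{X_1X_2|T}$,
$$\begin{gathered}
R_k\le I(X_k;YZ_1Z_2|X_{\bar k}T),\qquad I(X_1;X_2|T)\le I(X_1;X_2|Z_1Z_2T),\\
R_1+R_2\le\min\{I(X_1X_2;YZ_1Z_2|T),\ I(X_1X_2;Y)\}.
\end{gathered}\tag{3}$$
It also requires that the best estimator of $S_{T_k}$ from $(X_1,X_2,Z_1,Z_2)$ have distortion at most $D_k$, and that
$$f_k(D_k)\le I(S_{T_k}X_{\bar k};Z_k|X_kQ),\tag{4}$$
where $f_k$ is the rate-distortion function of $S_{T_k}$.

## III. Main Results

### A. Improved Inner Bound

We place layers of linear codewords beneath the code of Lemma 1. The layers carry additional descriptions between the transmitters. Each transmitter decodes the layers of the other, while the receiver decodes only one linear combination per layer.

**Definition 2.** A *layering* consists of:

1. a time-sharing variable $Q$;
2. finite fields $\mathbb F_{(\ell)}$ and coefficients $a_{1\ell},a_{2\ell}\in\mathbb F_{(\ell)}$ for $\ell\in[1:\lambda]$, where $\lambda\ge0$;
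3. maps $X_k=\xi_k(Q,L_k,\tilde X_k)$, where $L_k=(L_{k1},\dots,L_{k\lambda})$ and the $L_{k\ell}$ are uniform on $\mathbb F_{(\ell)}$.

The variables $Q$ and $L_{k\ell}$ are independent of each other and of the states. Put $\Lambda_\ell=a_{1\ell}L_{1\ell}+a_{2\ell}L_{2\ell}$ and $\Lambda=(\Lambda_1,\dots,\Lambda_\lambda)$. The *derived channel* has inputs $\tilde X_1,\tilde X_2$, state $(S,Q,L_1,L_2)$, and outputs
$$\tilde Y=(Y,Q,\Lambda),\qquad\tilde Z_k=(Z_k,Q,L_1,L_2).$$
Layer $\ell$ is *aligned* if $a_{1\ell}a_{2\ell}\ne0$.

For a given input pmf of the derived channel, let
$$\alpha_{k\ell}=I(L_{k\ell};Z_{\bar k}|Q\tilde X_{\bar k}L_{\bar k}L_k^{\ell-1}),\qquad\gamma_\ell=I(\Lambda_\ell;Y|Q\Lambda^{\ell-1}),$$
$$b_{k\ell}=\begin{cases}\min\{\alpha_{k\ell},\gamma_\ell\},&a_{k\ell}\ne0,\\ \alpha_{k\ell},&a_{k\ell}=0,\end{cases}\qquad b_k=\sum_\ell b_{k\ell}.\tag{5}$$

**Theorem 1.** *Choose a layering and a pmf (1) for its derived channel, and let $(R_1,R_2)$ satisfy (2) on that channel. Let $\Theta_k=(\mathbf U,V_c,\tilde X_k,\tilde Z_k)$. Suppose that test channels $P_{\Gamma_k|\Theta_k}$ and functions $g_k$ satisfy*
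$$I(\Gamma_k;\Theta_k|\Theta_{\bar k})\le b_k,\qquad\mathbb E\,d_k\big(S_{T_k},g_k(\Theta_k,\Gamma_{\bar k})\big)\le D_k,\qquad k=1,2.\tag{6}$$
*Then $(R_1,R_2,D_1,D_2)\in\mathcal C$. The closure $\mathcal I$ of the set of these tuples contains $\mathcal I_0$.*

*Proof:* See Appendix A. ∎

**Remark 1.** In an aligned layer, the same quantity $\gamma_\ell$ is available to both transmitters. The receiver's constraint is $\max\{b_{1\ell},b_{2\ell}\}\le\gamma_\ell$, whereas (2) charges the sum $v_1+v_2$.

### B. Improved Outer Bound

Transmitter $\bar k$ effectively broadcasts: the receiver wants its message, and transmitter $k$ wants its observations. We bound this tradeoff in two orders. Condition (b) below reveals the messages first, and condition (c) reveals part of the state first.

**Theorem 2.** *Let $\mathcal O$ be the set of tuples for which there is a pmf*
$$P_{X_1X_2}P_{SS_{T_1}S_{T_2}}P_{YZ_1Z_2|X_1X_2S}P_{\hat S_1\hat S_2|X_1X_2Z_1Z_2}\tag{7}$$
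*with $\mathbb E\,d_k(S_{T_k},\hat S_k)\le D_k$, $k=1,2$, that satisfies the following conditions.*

*(a) Inequalities (3) hold for some $T$.*

*(b) For each $k$ there is an $A$ such that*
$$R_1+R_2\le I(AX_k;Y),\qquad I(\hat S_k;Z_{\bar k}|X_1X_2YZ_k)\le I(X_{\bar k};YZ_k|X_kA).\tag{8}$$

*(c) For each $k$ and every test channel $P_{G|SS_{T_1}S_{T_2}}$ there is a $J$ such that*
$$R_{\bar k}\le I(X_{\bar k};YZ_k|X_kGJ),\qquad I(\hat S_k;G|X_kZ_k)\le I(J;Z_k|X_kG).\tag{9}$$

*Each of $T,A,J$ is generated from $(X_1,X_2)$ alone and takes at most $|\mathcal X_1||\mathcal X_2|+3$ values. Then $\mathcal C\subseteq\mathcal O\subseteq\mathcal O_0$.*

*Proof:* See Appendix B. ∎

### C. Channels for Which the Bounds Coincide

**Definition 3.** A *linear MAC with erased echoes* has inputs $X_k=(X_k',X_k'')$ with $X_k''\in\mathbb F_q$, and output $Y=(Y_0,Y_1,Y_2)$ with law
$$P_0(y_0|x_1''+x_2'')\,P_1(y_1|x_1')\,P_2(y_2|x_2').$$
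The three channels have capacities $C_0,C_1,C_2$, with sum $C_\Sigma$. They are arbitrary, except that the uniform input must achieve $C_0$.

The echo is $Z_k=(M_k,\hat Y_k)$, where $M_k$ is a local measurement. The variable $\hat Y_k$ equals $Y$ if $E_k=1$ and is an erasure otherwise, with $P(E_k=1)=c_k>0$. The state is $(M_1,M_2,E_1,E_2)$. The tuple $(M_1,M_2,S_{T_1},S_{T_2})$, the pair $(E_1,E_2)$, and the channel noise are mutually independent.

After a change of basis, every noiseless MAC $Y=H_1X_1+H_2X_2$ with matrices over $\mathbb F_q$ has this form of output.

Define
$$r_k(D)=\min\{I(\hat S;M_{\bar k}|M_k):\ P_{\hat S|M_1M_2},\ \mathbb E\,d_k(S_{T_k},\hat S)\le D\},$$
with $\min\emptyset=\infty$. The Wyner–Ziv function $r_k^{\rm WZ}(D)$ is the minimum of $I(\Gamma;M_{\bar k}|M_k)$ over $P_{\Gamma|M_{\bar k}}$ and estimators $g(M_k,\Gamma)$ of distortion at most $D$. The two functions agree, for instance, in these cases:

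- $(M_{\bar k},S_{T_k})$ is independent of $M_k$, for any distortion measure and any $D$;
- $S_{T_k}=M_{\bar k}$ is wanted with zero Hamming distortion, for any correlation between the measurements.

**Theorem 3.** *Consider a linear MAC with erased echoes, and suppose that $r_k:=r_k(D_k)=r_k^{\rm WZ}(D_k)$ for $k=1,2$. Then the sections of $\mathcal I$ and $\mathcal O$ at $(D_1,D_2)$ coincide, and $\mathcal C(D_1,D_2)$ is the set of nonnegative pairs with*
$$R_k+\frac{r_{\bar k}}{c_{\bar k}}\le C_0+C_k,\qquad k=1,2,\tag{10}$$
$$R_1+R_2+\max\{r_1,r_2\}\le C_\Sigma.\tag{11}$$

*Proof:* See Appendix C. ∎

**Remark 2.** The proof uses Lemma 1 only with constant auxiliary variables, that is, for an ordinary MAC code with i.i.d. codebooks.

The next result shows that alignment is responsible for the maximum in (11). Merely allowing the receiver to treat descriptions as noise is not enough.

**Proposition 1.** *For a linear MAC with erased echoes, write $r_k=r_k(D_k)$.*

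*(i) Every tuple in $\mathcal I_0$ satisfies $R_1+R_2+r_1+r_2\le C_\Sigma$.*

*(ii) If $c_1=c_2=c$, every tuple obtained from Theorem 1 without aligned layers satisfies*
$$R_1+R_2+\min\{1,1/(2c)\}\,(r_1+r_2)\le C_\Sigma.$$

*Proof:* See Appendix D. ∎

## IV. Numerical Examples

### A. Both Improvements Are Unbounded

**Example 1.** Let $Y=X_1+X_2$ over $\mathbb F_{4^\nu}$, and let $c_1=c_2=2/3$. The measurements are independent uniform $\nu$-bit strings. Each transmitter wants the other's measurement with zero Hamming distortion.

Here $C_0=2\nu$, $C_1=C_2=0$, and $r_1=r_2=\nu$. Theorem 3 gives $\mathcal C(0,0)=[0,\nu/2]^2$. The largest sum rates compare as follows.

| Region | Sum rate |
|---|---|
| Inner bound $\mathcal I_0$ of [1] | no positive rate |
| Theorem 1 without aligned layers | at most $\nu/2$ |
| $\mathcal I$, $\mathcal C$, and $\mathcal O$ | $\nu$ |
| Outer bound $\mathcal O_0$ of [1] | $2\nu$ |

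The first two rows follow from Proposition 1. For the last row, take independent uniform inputs and constant $Q,T$. Then (3) admits $(\nu,\nu)$, the estimators that see both echoes make no errors, and (4) reads $\nu\le4\nu/3$. Each bound of [1] thus misses the sum capacity by $\nu$ bits.

### B. The Example of Liu et al.

**Example 2** ([1, Example 4])**.** The inputs are binary, and
$$Y=(X_1\oplus S_1,\ X_2\oplus S_2),\qquad Z_1=X_1\oplus N,\qquad Z_2=(BX_1,\ X_2\oplus S_1).$$
The variables $S_1,S_2,N,B$ are independent Bernoulli with parameters $0.24$, $0.05$, $0.3$, $0.5$. Both transmitters estimate $N$ under Hamming distortion, and $D_1=0$ is always attained.

For $D_2\le0.3$, define
$$\rho=h(0.3)-h(D_2),\qquad\varphi(\rho)=\max\{H(X|U):\ I(U;BX)\ge\rho\},$$
where $X$ is binary and $(U,X)$ is independent of $B$. The constraint is feasible exactly when $\rho\le\log(5/4)$, that is, when $D_2\ge D_{\min}\approx0.1307$. Let $R^*(D_2)$ be the largest $R$ with $(R,R,0,D_2)\in\mathcal C$.

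**Proposition 2.** *In Example 2, for $D_{\min}\le D_2\le0.3$:*

*(i) The inequality $R_1\le\varphi(\rho)$ is necessary for membership in $\mathcal C(0,D_2)$. It is sufficient whenever $R_1+R_2+\rho\le1-h(0.05)$.*

*(ii) If $D_2\le0.14$, then $R^*(D_2)=\varphi(\rho)<0.19$. On this interval $\mathcal O_0$ admits the symmetric rate $0.455$.*

*(iii) We have $0.408\le R^*(0.2)\le0.450$. At this distortion $\mathcal I_0$ gives at most $0.380$, and $\mathcal O_0$ admits $0.459$.*

*Proof:* See Appendix E. ∎

## V. Conclusion

We tightened both bounds of [1] by aligning the sensing descriptions at the receiver and by accounting for their rate in the converse. The new bounds determine the capacity-distortion region of linear MACs with erased echoes when there is no Wyner–Ziv rate loss. The region for general channels remains open, as does the exact value of $R^*(0.2)$ in Example 2.

## Appendix A: Proof of Theorem 1

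Taking $\lambda=0$, $X_k=\tilde X_k$, and constant $Q,\Gamma_1,\Gamma_2$ shows that $\mathcal I_0\subseteq\mathcal I$. We now prove achievability.

### A. Choice of Parameters

Suppose first that $b_k=0$. Then (6) makes $\Gamma_k$ independent of $(\Theta_k,S_{T_{\bar k}})$ given $\Theta_{\bar k}$. It can be discarded without increasing the optimal distortion, and transmitter $k$ sends no description in its layers.

If $b_k>0$, erasing $\Gamma_k$ with small probability makes the first inequality of (6) strict, at an arbitrarily small cost in distortion. We may therefore fix $\delta>0$ with
$$I(\Gamma_k;\Theta_k|\Theta_{\bar k})+(\lambda+2)\delta\le b_k\quad\text{whenever }b_k>0.\tag{12}$$

Apply Lemma 1 to the derived channel to obtain a *base code* of length $n$. Let $P_t$ be its joint pmf at time $t$, and let $\bar P=\frac1n\sum_tP_t$. Take $\epsilon$ so small that $\alpha_{k\ell}$, $\gamma_\ell$, and $I(\Gamma_k;\Theta_k|\Theta_{\bar k})$ change by less than $\delta/2$ when evaluated under $\bar P$.

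### B. The Coding Scheme

*1) Schedule:* Run $K$ batches, each consisting of $m$ copies of the base code. There are $K+n-1$ rounds of $nm$ channel uses. Each copy in batch $j$ sends its $t$-th symbol in round $j+t-1$. Thus each of rounds $n,\dots,K$ contains exactly $m$ symbols for each $t$. Unused positions in the other rounds are ignored.

The base messages of transmitter $k$ are the $mK$ symbols of a codeword in an outer codebook with i.i.d. uniform entries. An i.i.d. sequence of values of $Q$ is known to all terminals.

*2) Descriptions:* When batch $j\le K-n$ ends, transmitter $k$ applies, for each $t$, a Wyner–Ziv code with test channel $P_{\Gamma_k|\Theta_k}$ to its $m$ values of $\Theta_{k,t}$. This code has rate $I_{P_t}(\Gamma_k;\Theta_k|\Theta_{\bar k})+\delta/2$.

The mutual information equals $H(\Gamma_k|\Theta_{\bar k})-H(\Gamma_k|\Theta_k)$. The first term is concave in $P_t$ and the second is linear. Hence the total length is at most $nm[I(\Gamma_k;\Theta_k|\Theta_{\bar k})+\delta]$ bits, up to rounding.

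*3) Layers:* These descriptions are sent in round $j+n$. By (12), for large $m$ they can be split into vectors $\mathbf u_{k\ell}$ over $\mathbb F_{(\ell)}$ with at most $2^{nm(b_{k\ell}-\delta)^+}$ possible values. Pad the shorter of $\mathbf u_{1\ell},\mathbf u_{2\ell}$ with zeros, and set
$$\mathbf L_{k\ell}=\mathbf u_{k\ell}\mathbf G_\ell+\mathbf e_{k\ell}.$$
The matrix $\mathbf G_\ell$ is shared by the two transmitters. The matrices and the dithers $\mathbf e_{k\ell}$ are uniform, independent, known to all, and drawn afresh in each round. In rounds without descriptions, $\mathbf L_{k\ell}=\mathbf e_{k\ell}$. The channel inputs are $\xi_k(Q,L_k,\tilde X_k)$, where the base code supplies $\tilde X_k$.

*4) Decoding:* After each round, transmitter $\bar k$ decodes $\mathbf u_{k1},\dots,\mathbf u_{k\lambda}$ in order. The receiver decodes the vectors $a_{1\ell}\mathbf u_{1\ell}+a_{2\ell}\mathbf u_{2\ell}$ in order, which by linearity gives it the sequences $\boldsymbol\Lambda_\ell$. By (5), its $\ell$-th vector has at most $2^{nm(\gamma_\ell-\delta)^+}$ possible values. The terminals then pass $\tilde Z_k$ and $\tilde Y$ to the copies of the base code.

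### C. Error Analysis

Consider an ideal system in which all layer decisions are correct. It agrees with the real system until the first wrong decision, so it suffices to bound error probabilities in the ideal system.

Because of the dithers, the layer symbols of a round are i.i.d. uniform and independent of the past and of the matrices $\mathbf G_\ell$. The $mK$ copies are therefore independent runs of the base code on the derived channel.

Each layer decision concerns a uniform symbol $L$ in a field $\mathbb F$ and an observation $O$. For a transmitter, $L=L_{k\ell}$ and $O=(Z_{\bar k},Q,\tilde X_{\bar k},L_{\bar k},L_k^{\ell-1})$. For the receiver, $L=\Lambda_\ell$ and $O=(Y,Q,\Lambda^{\ell-1})$. Let $\mu$ be the corresponding $\alpha_{k\ell}$ or $\gamma_\ell$.

If $\mu\le\delta$, there is only one candidate. Otherwise, accept a candidate codeword $\mathbf l$ if
$$\sum_{i=1}^{nm}\log\big(|\mathbb F|\,\bar P(l_i|o_i)\big)\ge nm(\mu-3\delta/4).\tag{13}$$
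For the true codeword the summands are independent and bounded, with average mean $I_{\bar P}(L;O)>\mu-\delta/2$. It passes with probability tending to one as $m\to\infty$.

A wrong candidate differs from the true codeword by $\mathbf w\mathbf G_\ell$ with $\mathbf w\ne0$. It is thus uniform and independent of the observations, and 2 raised to the left side of (13) has mean one. By Markov's inequality and the union bound, some wrong candidate passes with probability at most $2^{-nm\delta/4}$. The number of decisions does not depend on $m$, so all are correct with probability tending to one.

For each user, the pairs of sent and decoded base messages are i.i.d. across copies. By Fano's inequality, their mutual information is at least $(1-\epsilon)n(R_k-\epsilon)-1$. The outer code therefore achieves every rate below
$$\frac K{K+n-1}\big[(1-\epsilon)(R_k-\epsilon)-\epsilon\big].$$

### D. Analysis of Expected Distortion

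For each batch and each $t$, the $m$ source tuples are i.i.d. with law $P_t$. By the Wyner–Ziv analysis and the Markov lemma [18], with probability tending to one the descriptions are recovered and are jointly typical with the side information and the sensing parameters.

Applying $g_k$ symbol by symbol then gives empirical distortion at most $D_k+O(\epsilon)$ on the first $K-n$ batches. The remaining positions add $O(n/K)$.

Count excess distortion as a further error event. Some realization of the shared randomness has vanishing total error probability, and we fix it. Since $d_k$ is bounded, letting $m\to\infty$, then $K\to\infty$, and then $\epsilon\to0$ completes the proof.

## Appendix B: Proof of Theorem 2

Consider codes approaching a tuple in $\mathcal C$, and let $W=(W_1,W_2)$. Let $K$ be an independent uniform time index, and write $X_k=X_{k,K}$ and so on.

Given $(W,Z_1^n,Z_2^n)$, the law of $(S_i,S_{T_1,i},S_{T_2,i},Y_i)$ depends only on $(X_{1,i},X_{2,i},Z_{1,i},Z_{2,i})$, by memorylessness. Both estimates are functions of $(W,Z_1^n,Z_2^n)$. The single-letter pmf therefore has the form (7).

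### A. Condition (a)

This is the argument of [3], [5]. Put $Z=(Z_1,Z_2)$ and $T=(K,Z^{K-1})$. The rate bounds follow from Fano's inequality and the chain rule applied to $I(W_k;Y^nZ^n|W_{\bar k})$, $I(W;Y^nZ^n)$, and $I(W;Y^n)$. Moreover,
$$\begin{aligned}
0\le I(W_1;W_2|Z^n)&=I(W_1;Z^n|W_2)+I(W_2;Z^n|W_1)-I(W;Z^n)\\
&\le n[I(X_1;Z|X_2T)+I(X_2;Z|X_1T)-I(X_1X_2;Z|T)]\\
&=n[I(X_1;X_2|ZT)-I(X_1;X_2|T)].
\end{aligned}$$

### B. Condition (b)

Fix $k$. Put $O_i=(Y_i,Z_{k,i})$, $F_i=Z_{\bar k,i}$, and $A=(K,W,O^{K-1})$. Note that $A$ determines $X_k$. Fano's inequality gives
$$n(R_1+R_2)-o(n)\le\sum_iI(WY^{i-1};Y_i)\le nI(AX_k;Y).$$
Next, the chain rule gives
$$\begin{aligned}
\sum_iI(F_i;O_{i+1}^n|WF^{i-1}O^i)&=\sum_{i<j}I(F_i;O_j|WF^{i-1}O^{j-1})\\
&=\sum_jI(F^{j-1};O_j|WO^{j-1})\\
&\le nI(X_{\bar k};O|X_kA),
\end{aligned}\tag{14}$$
where the inequality uses memorylessness.

The tuple $(W,F^{i-1},O^{i-1})$ determines both inputs at time $i$. Given these inputs, it is independent of $(F_i,O_i)$. Hence the $i$-th term on the left of (14) equals
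$$I(F_i;WF^{i-1}O^{i-1}O_{i+1}^n|X_{1,i}X_{2,i}O_i)\ge I(F_i;\hat S_{k,i}|X_{1,i}X_{2,i}O_i).$$
Since $K$ is independent of $F$ given $(X_1,X_2,O)$, the average of these terms is at least $I(F;\hat S_k|X_1X_2O)$. This proves (8).

### C. Condition (c)

Generate $G^n$ memorylessly from the states, and put $J=(K,W_k,G^{K-1},O^{K-1})$. Again $J$ determines $X_k$. Each $G_i$ is independent of the messages and the past, so
$$\begin{aligned}
nR_{\bar k}-o(n)&\le I(W_{\bar k};G^nO^n|W_k)\\
&=\sum_iI(W_{\bar k};O_i|W_kG^iO^{i-1})\le nI(X_{\bar k};O|X_kGJ).
\end{aligned}$$
The sequence $G^n$ is i.i.d. and independent of $W_k$, and $(\hat S_{k,i},X_{k,i},Z_{k,i})$ is a function of $(W_k,Z_k^n)$. Therefore
$$\begin{aligned}
nI(G;\hat S_kX_kZ_k)&\le I(G^n;Z_k^n|W_k)\\
&=\sum_i\big[H(Z_{k,i}|W_kZ_k^{i-1})-H(Z_{k,i}|W_kG^iZ_k^{i-1})\big]\\
&\le nI(GJ;Z_k|X_k).
\end{aligned}$$
The equality holds because future values of $G$ are independent of everything up to time $i$. Subtracting $I(G;X_kZ_k)=I(G;Z_k|X_k)$ gives (9).

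### D. Cardinalities and Limits

Given the inputs, each auxiliary variable is independent of the current states and outputs. None appears in a term together with $\hat S_k$. Each may therefore be generated from $(X_1,X_2)$ alone.

Each enters the constraints through at most four averages of continuous functions of the conditional input pmf. The support lemma [18] preserves these averages and $P_{X_1X_2}$ with the stated cardinality.

Now pass to a subsequence on which (7) converges. For each condition, and for each $G$, take a further subsequence on which the auxiliary pmf converges. This proves $\mathcal C\subseteq\mathcal O$.

### E. Comparison With $\mathcal O_0$

By (7), the best estimator from $(X_1,X_2,Z_1,Z_2)$ does at least as well as $\hat S_k$. Taking $G=S_{T_k}$ in (9) gives
$$\begin{aligned}
f_k(D_k)&\le I(S_{T_k};Z_k|X_k)+I(\hat S_k;S_{T_k}|X_kZ_k)\\
&\le I(S_{T_k};Z_k|X_k)+I(X_{\bar k};Z_k|X_kS_{T_k}).
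\end{aligned}$$
This is (4) with constant $Q$. Together with (a), it shows that $\mathcal O\subseteq\mathcal O_0$.

## Appendix C: Proof of Theorem 3

### A. Converse

Take a tuple in $\mathcal O$. Under (7), $\Xi=(X_1,X_2,Y,E_1,E_2)$ is independent of the measurements and sensing parameters. Hence $\hat S_k-(M_1,M_2)-S_{T_k}$ is a Markov chain. For every function $\Xi'$ of $\Xi$,
$$I(\hat S_k;M_{\bar k}|\Xi'M_k)=I(\hat S_k\Xi';M_{\bar k}|M_k)\ge r_k.\tag{15}$$

With $G=M_{\bar k}$, (9) and (15) give $r_k\le c_kI(J;Y|X_k)$ and $R_{\bar k}\le I(X_{\bar k};Y|X_kJ)$. Thus
$$R_{\bar k}+r_k/c_k\le I(X_{\bar k};Y|X_k)\le C_0+C_{\bar k}.$$
Since $(A,X_1,X_2)-Y-Z_k$ is a Markov chain, (8) and (15) give
$$R_1+R_2+r_k\le I(AX_k;Y)+I(X_{\bar k};Y|X_kA)=I(X_1X_2;Y)\le C_\Sigma.$$

### B. Achievability

Suppose that (10) and (11) hold. Define
$$p_k=(C_k-R_k)^+,\qquad\sigma_k=(R_k-C_k)^+,\qquad\sigma_0=C_0-\sigma_1-\sigma_2,$$
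$$\tau_k=\min\{\sigma_k,\ \sigma_0(1-c_k)/c_k\}.$$
By (10) and (11), $\sigma_0\ge0$.

We use three layers. Layer 3 is over $\mathbb F_q$, with $\Lambda_3=L_{13}+L_{23}$. Layer $k\in\{1,2\}$ is over $\mathbb F_{q^{s+1}}$, with $\Lambda_k=L_{kk}$ and with $L_{\bar kk}$ unused. Write $L_{kk}=(L_k',L_k'')\in\mathbb F_q^s\times\mathbb F_q$.

The base inputs $\tilde X_k=(\tilde X_k',\tilde X_k'')$ have four mutually independent components. Here $\tilde X_k'$ achieves $C_k$ and $\tilde X_k''$ is uniform. All auxiliary variables in (1) are constant.

The variable $Q$ independently selects a slot type on each of the three channels. The *share* of a type is its probability times the capacity of that channel.

On private channel $k$, a share $C_k-p_k$ carries $\tilde X_k'$. The remaining share $p_k$ carries a function of $L_k'$ whose law tends to a capacity-achieving one as $s\to\infty$. The sum channel has five slot types, with $k=1,2$ in the following table.

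| Type | Share | $X_k''$ | $X_{\bar k}''$ |
|---|---|---|---|
| $0$ | $\sigma_0$ | $L_{k3}$ | $L_{\bar k3}$ |
| $(k,\mathrm a)$ | $\tau_k$ | $L_{k3}+\tilde X_k''$ | $L_{\bar k3}$ |
| $(k,\mathrm b)$ | $\sigma_k-\tau_k$ | $\tilde X_k''$ | $L_{\bar k}''$ |

Given $(Q,\Lambda)$, the receiver knows the offset added to each base symbol. The two base inputs then see orthogonal channels with mutual informations $C_k-p_k+\sigma_k=R_k$. Hence (2) holds.

Slots of type 0 give $\gamma_3\ge\sigma_0$, and the private channels give $\gamma_k\ge p_k-o(1)$ as $s\to\infty$.

Write $c=c_{\bar k}$ and $\tau=\tau_{\bar k}$. Transmitter $\bar k$ knows its own input. It receives $L_{k3}$ free of unknown interference in types $0$ and $(\bar k,\mathrm a)$. It receives $L_{kk}$ in type $(\bar k,\mathrm b)$ and on private channel $k$. Therefore
$$\alpha_{k3}\ge c(\sigma_0+\tau),\qquad\alpha_{kk}\ge c(p_k+\sigma_{\bar k}-\tau)-o(1).$$
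Since $c(\sigma_0+\tau)\le\sigma_0$, (5) gives
$$\begin{aligned}
b_k+o(1)&\ge c(\sigma_0+\tau)+\min\{p_k,\ c(p_k+\sigma_{\bar k}-\tau)\}\\
&\ge\min\{p_k+\sigma_0,\ c(p_k+\sigma_0+\sigma_{\bar k})\}.
\end{aligned}$$
The second step follows by considering the two cases $\tau=\sigma_{\bar k}$ and $c(\sigma_0+\tau)=\sigma_0$. Finally,
$$p_k+\sigma_0+\sigma_{\bar k}=C_0+C_k-R_k,$$
$$p_k+\sigma_0=\min\{C_0+C_k-R_k,\ C_\Sigma-R_1-R_2\}.$$
Thus (10) and (11) give $b_k\ge r_{\bar k}-o(1)$.

Generate $\Gamma_k$ from $M_k$ by an optimal Wyner–Ziv test channel. Then $I(\Gamma_k;\Theta_k|\Theta_{\bar k})=r_{\bar k}$. Erasing $\Gamma_k$ with probability $o(1)$ makes (6) hold with distortions $D_k+o(1)$. The tuple therefore lies in the closed set $\mathcal I$.

## Appendix D: Proof of Proposition 1

Take any choice of variables in Theorem 1, and let $\Omega=(\mathbf U,\tilde X_1,\tilde X_2,\tilde Y)$. Each $V_{k,c}$ is generated from $(\mathbf U,\tilde X_k,\tilde Z_k)$ alone, so
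$$v_k\ge I(V_{k,c};M_k|\Omega\tilde Z_{\bar k}V_{\bar k,c}).$$
The conditioning variables here are independent of $M_k$ given $M_{\bar k}$. Together with $V_{k,c}$, they determine $\Theta_{\bar k}$. Hence $v_k\ge I(M_k;\Theta_{\bar k}|M_{\bar k})$.

The estimates are independent of the sensing parameters given $(M_1,M_2)$. It follows that
$$r_{\bar k}\le I(M_k;\Theta_{\bar k}\Gamma_k|M_{\bar k})\le v_k+b_k.\tag{16}$$
Without layers we have $b_k=0$, and (2) gives (i).

For (ii), write $b_k=b_k'+b_k''$, where $b_k'$ collects the layers with $a_{k\ell}\ne0$. Let $\tilde X=(\tilde X_1,\tilde X_2)$ and $L=(L_1,L_2)$. Then
$$\begin{aligned}
R_1+R_2+v_1+v_2&\le I(\tilde X;Y|Q\Lambda),\\
b_1'+b_2'&\le I(\Lambda;Y|Q),\\
b_k''&\le c\,I(L;Y|Q\Lambda\tilde X).
\end{aligned}$$
The first line follows from (2). The second holds because each layer has at most one nonzero coefficient.

For the third, suppose that $a_{k\ell}=0$. Then $L_{k\ell}$ is independent of $(Q,\Lambda,\tilde X,L_{\bar k},L_k^{\ell-1})$, so
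$$\alpha_{k\ell}\le c\,I(L_{k\ell};Y|Q\Lambda\tilde XL_{\bar k}L_k^{\ell-1}).$$
Summing over these layers and using the chain rule gives the claim.

The three mutual informations add up to $I(\tilde XL;Y|Q)\le C_\Sigma$. Therefore
$$R_1+R_2+\sum_k\Big(v_k+b_k'+\frac{b_k''}{2c}\Big)\le C_\Sigma,$$
and (16) gives (ii).

## Appendix E: Proof of Proposition 2

Write $C=1-h(0.05)>0.7136$. Any estimate of $N$ with distortion at most $D_2$ has $I(N;\hat S_2)\ge\rho$. Also, $N$ is independent of $(X_1,X_2,Y,Z_2)$.

### A. Part (i)

Apply (9) with $k=2$ and $G=N$. This gives $R_1\le H(X_1|JX_2)$ and
$$\rho\le I(J;BX_1|X_2)\le I(JX_2;BX_1).$$
Hence $R_1\le\varphi(\rho)$.

For sufficiency we use (2). Let $(U_1,X_1)$ attain $\varphi(\rho)$, and let $X_2$ be uniform. Let $V_{1,c}$ be an optimal rate-distortion reconstruction of $N$, let $V_{2,p}=S_1$, and make the other auxiliary variables constant. Then
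$$\Delta_1\ge0,\quad\Delta_2=0,\quad\Pi_1=\varphi(\rho),\quad\Pi_2=C\le\Pi_0,\quad v_1=\rho,\quad v_2=v_p=0.$$
Since $I(X_1X_2;Y)\ge C$, the stated conditions imply (2).

### B. Part (ii)

For $X\sim\mathrm{Bern}(x)$ we have $I(X;BX)=g(x):=h(x/2)-x$. Its maximum is $\log(5/4)$, attained at $x=0.4$. Topsøe's inequalities [19] state that
$$4x(1-x)\le h(x)\le(4x(1-x))^{1/\ln4}.$$
The first gives $g(x)\ge x(1-x)$, so $h(x)\le(4g(x))^{1/\ln4}$. In the definition of $\varphi$ we have $I(X;BX|U)\le\log(5/4)-\rho$. Jensen's inequality therefore gives
$$\varphi(\rho)\le\big[4(\log(5/4)-\rho)\big]^{1/\ln4}.$$

For $D_{\min}\le D_2\le0.14$ we have $0.297<\rho\le\log(5/4)<0.322$. Thus $\varphi(\rho)<0.1^{1/\ln4}<0.19$, and $2\varphi(\rho)+\rho<0.702<C$. Part (i) yields $R^*(D_2)=\varphi(\rho)$.

For $\mathcal O_0$, take constant $Q,T$ and independent inputs with $X_1\sim\mathrm{Bern}(0.4)$ and $X_2$ uniform. The sensing constraints hold for all $D_2\ge D_{\min}$. The binding rate constraint is $2R\le I(X_1X_2;Y)$, whose right side exceeds $0.910$.

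### C. Part (iii)

Here $0.1593<\rho<0.1594$.

*Lower bound.* Use one layer over $\mathbb F_5$ with zero coefficients, and let $Q$ be a uniform bit. If $Q=1$, send $X_1=\mathbf 1\{L_{11}\in\{0,1\}\}$. If $Q=0$, send $X_1=\tilde X_1$. Let $\tilde X_1$ and $X_2=\tilde X_2$ be independent and uniform.

Then $b_1=\frac12\log(5/4)>\rho$, so $\Gamma_1$ can describe $N$ with distortion $0.2$. Take $V_{2,p}=(1-Q)S_1$ and all other auxiliary variables constant. Conditions (2) become
$$R_1\le\tfrac12,\qquad R_2\le C,\qquad R_1+R_2\le C+\tfrac12(1-h(0.24)).$$
The last right side exceeds $0.816$, so $R^*(0.2)\ge0.408$.

*Upper bound.* Condition (8) with $k=2$ gives $H(X_1|AX_2)\ge\rho>h(0.023)$. By Mrs. Gerber's lemma [18],
$$H(X_1\oplus S_1|AX_2)\ge h(0.24+0.52\cdot0.023)>0.8143.$$
Hence $2R\le I(AX_2;Y)\le C+1-0.8143<0.9$.

*The bounds of [1].* In $\mathcal I_0$ we have $v_1\ge I(N;\Omega Z_2V_{1,c})\ge\rho$. Thus (2) gives
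$$2R\le C+1-h(0.24)-\rho<0.760.$$
In $\mathcal O_0$, independent uniform inputs satisfy the sensing constraints because $g(0.5)>\rho$. They admit $2R=C+1-h(0.24)>0.918$.
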